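\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\Sk}{\mathfrak{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}

\begin{document}

\title{Conditional Laplace transforms and exact simulation\\ of multivariate gamma distributions in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bernardoff and Puig found a closed form for the Laplace transform of an infinitely divisible multivariate gamma distribution conditioned on one coordinate, and turned it into simulation algorithms in dimensions $2$, $3$ and $4$. We extend their formula to any number of conditioning coordinates and prove that, in every dimension $n$, it is built from finite positive combinations of products of at most $n-1$ explicit Laplace transforms. As a result, every infinitely divisible multivariate gamma distribution can be simulated exactly with at most $(3^n+2n-1)/4$ gamma, Poisson and binomial variables, whatever its parameters. Generically, a scheme of this kind needs at least $2^n-1$ variables. We make no non-degeneracy assumption, because we also characterize infinite divisibility when the leading coefficient of the defining polynomial vanishes.
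\end{abstract}

\section{Introduction}

Our purpose is to remove the restriction $n\leqslant4$ from the simulation results of Bernardoff and Puig \cite{BP}, by strengthening their main theorem on conditional Laplace transforms. We mostly keep their notation. Let $\N=\{0,1,\ldots\}$ and $[n]=\{1,\ldots,n\}$. For $T\subset[n]$, put $\theta^T=\prod_{i\in T}\theta_i$, let $\mathbf 1_T$ be the indicator vector of $T$, and let $\Pi_T$ be the set of partitions of $T$. In subscripts we write $i$ for $\{i\}$ and $A\cup k$ for $A\cup\{k\}$. The Pochhammer symbol is $(\lambda)_m=\Gamma(\lambda+m)/\Gamma(\lambda)$. The gamma distribution with scale $s$ and shape $\lambda$ is $\gamma_{(s,\lambda)}$, and $\mathcal P(\mu)$ and $\mathcal B(N,q)$ are the Poisson and binomial distributions.

An \emph{affine polynomial} is a polynomial $P(\theta)=\sum_{T\subset[n]}p_T\theta^T$, and we always take $p_\varnothing=1$. For $\lambda>0$, a random vector $\X=(X_1,\ldots,X_n)$ has the \emph{multivariate gamma distribution} (mgd) $\bg_{(P,\lambda)}$ if its Laplace transform (Lt) satisfies
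\begin{equation}\label{Lt}
\E\exp(-\theta_1X_1-\cdots-\theta_nX_n)=P(\theta)^{-\lambda}
\end{equation}
near the origin. Then $X_i=0$ if $p_i=0$, and $X_i/p_i\sim\gamma_{(1,\lambda)}$ otherwise. When all $p_i\geqslant0$, analytic continuation shows that \eqref{Lt} holds near the origin if and only if it holds on $[0,\infty)^n$. The vector $\X_{[k]}=(X_1,\ldots,X_k)$ has distribution $\bg_{(P_k,\lambda)}$, where $P_k=P(\theta_1,\ldots,\theta_k,0,\ldots,0)$. Adding independent $\gamma_{(p_i,\lambda_i-\lambda)}$ variables to the coordinates of $\X$ gives the \emph{multifactor gamma distribution} (mfgd) with shapes $\lambda_i\geqslant\lambda$, see \cite[Proposition 1]{BP}.

If $p_{[n]}\neq0$, define, for non-empty $T\subset[n]$,
\begin{equation}\label{btilde}
\widetilde p_T=-\frac{p_{[n]\smallsetminus T}}{p_{[n]}},\qquad
\widetilde b_T=\widetilde b_T(P)=\sum_{\pi\in\Pi_T}(|\pi|-1)!\prod_{A\in\pi}\widetilde p_A .
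\end{equation}
We start from two known results.

\begin{theorem}[Bernardoff \cite{B06}]\label{thB}
Suppose that $\bg_{(P,\lambda)}$ exists, that all $p_i>0$ and that $p_{[n]}>0$. Then it is infinitely divisible if and only if $\widetilde b_i<0$ for all $i$ and $\widetilde b_T\geqslant0$ whenever $|T|\geqslant2$.
\end{theorem}

\begin{theorem}[Bernardoff and Puig {\cite[Theorem 27]{BP}}]\label{thBP}
Let $\X\sim\bg_{(P,\lambda)}$ be infinitely divisible, with all $p_T>0$ and with coordinates that are not independent. Put $S=p_1^{-1}\partial P/\partial\theta_1$. Given $X_1=x_1$, the Lt of $(X_2,\ldots,X_n)$ is
\begin{equation}\label{BPformula}
S^{-\lambda}\exp\Big\{-\Big[\frac{P(0,\theta_2,\ldots,\theta_n)}{S}-1\Big]\frac{x_1}{p_1}\Big\}.
\end{equation}
\end{theorem}

Formula \eqref{BPformula} gives an algorithm once its exponent is written, up to a constant, as a finite positive combination of Lts that one knows how to simulate. Bernardoff and Puig find such decompositions by direct calculation, with $1$, $5$ and $40$ terms for $n=2,3,4$. For $n\geqslant5$ they treat two special families only: the Markovian distributions and a one-parameter family of symmetric polynomials. For conditioning on $k\geqslant2$ coordinates they obtain a quotient of two series indexed by $\N^n$ \cite[Theorem 23]{BP}. The case $p_{[n]}=0$ lies outside Theorems \ref{thB} and \ref{thBP}. For quadratic polynomials it was studied by Letac and Weso\l owski \cite{LW}.

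Our main result, Theorem \ref{main}, extends \eqref{BPformula} to every $k$ and provides a finite positive decomposition for every $n$. The key is to expand in the ratios of consecutive terms of the sequence $P,\ \partial_1P,\ \partial_1\partial_2P,\ldots$. In these variables the coefficients obey a recurrence without subtractions. Reading the recurrence as a random splitting rule gives Algorithm \ref{algo}. Its cost does not depend on the parameters, and is polynomial in the number $2^n-1$ of coefficients of $P$. The numbers of univariate random variables used compare as follows.
\begin{center}
\begin{tabular}{l|ccccc|c}
dimension & 2 & 3 & 4 & 5 & 6 & $n$\\ \hline
algorithms of \cite{BP} & 3 & 11 & 64 & -- & -- & --\\
Algorithm \ref{algo} & 3 & 8 & 22 & 63 & 185 & $(3^n+2n-1)/4$\\
lower bound (Proposition \ref{lower}) & 3 & 7 & 15 & 31 & 63 & $2^n-1$
\end{tabular}
\end{center}

Several ideas come from earlier work. The numbers \eqref{btilde} appear as coefficients of a logarithm in \cite{B03,B06}. Termwise inversion of $P^{-\lambda}$, and the passage from a positive decomposition to Poisson variables, are used in \cite{BP}. For determinantal $P$ associated with an $M$-matrix, Marcus and Rosen \cite{MR} represent $\X$ by conditionally independent gamma variables, with a mixing law given by $\alpha$-permanents. Eliminating states one at a time, and then restoring them with binomial draws, is the principle of the method of Ath\`enes and Bulatov \cite{AB} for exit times of Markov chains. We apply that principle to affine polynomials, which in general are not determinants of $n\times n$ matrices.

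Section \ref{sdeg} settles the degenerate case. Section \ref{smain} contains the recurrence and the main theorem. Section \ref{sappl} derives the simulation algorithms and the lower bound. Section \ref{smarkov} gives two extensions of the Markovian case with cost polynomial in $n$, and Section \ref{sex} works out an example. The proofs are in Appendix \ref{proofs}, in the order of the statements.

\section{Infinite divisibility in the degenerate case}\label{sdeg}

\begin{definition}
An affine polynomial $P$ is \emph{admissible} if $p_{[k]}>0$ for all $k\in[n]$ and $\widetilde b_T(P)\geqslant0$ whenever $|T|\geqslant2$.
\end{definition}

An infinitely divisible mgd can degenerate only by having zero or proportional coordinates.

\begin{theorem}\label{thdeg}
\emph{(i)} If $\bg_{(P,\lambda)}$ is infinitely divisible, all $p_i>0$, and $p_{\{i,j\}}\neq0$ for all $i\neq j$, then all $p_T>0$ and $P$ is admissible.

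\emph{(ii)} The infinitely divisible mgds on $\R^n$ with shape $\lambda$ are exactly the distributions of the vectors $(c_1Y_{\sigma(1)},\ldots,c_nY_{\sigma(n)})$, where $c_i\in\R$, $\sigma$ maps $[n]$ to $[r]$ for some $r\leqslant n$, and $\mathbf Y\sim\bg_{(Q,\lambda)}$ with $Q$ admissible in $r$ variables.
\end{theorem}

The reduction in (ii) is explicit. Discard the indices with $p_i=0$. On the others, ``$i=j$ or $p_{\{i,j\}}=0$'' is an equivalence relation. Take $c_i=p_i$ and $\mathbf Y=(X_j/p_j)$, with one index $j$ from each class. It therefore suffices to simulate $\bg_{(P,\lambda)}$ for admissible $P$.

\section{Conditional Laplace transform}\label{smain}

For $0\leqslant k\leqslant n$, regard $P$ as a polynomial in $\theta_1,\ldots,\theta_k$. For $A\subset[k]$, let $D_{k,A}$ be the coefficient of $\theta^{[k]\smallsetminus A}$, which is a polynomial in $\theta_{k+1},\ldots,\theta_n$. Put
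\[
D_k=D_{k,\varnothing}=\frac{\partial^kP}{\partial\theta_1\cdots\partial\theta_k},
\]
so that $D_0=P$, $D_n=p_{[n]}$ and $D_k(0)=p_{[k]}$. If $p_{[k]}\neq0$, define, for non-empty $T\subset[k]$,
\begin{equation}\label{beta}
\beta_{k,T}=\sum_{\pi\in\Pi_T}(|\pi|-1)!\prod_{A\in\pi}\Big(-\frac{D_{k,A}}{D_k}\Big),\qquad b_{k,T}=\beta_{k,T}(0)=\widetilde b_T(P_k).
\end{equation}
Thus $\beta_{k,T}$ is a rational function of $\theta_{k+1},\ldots,\theta_n$, and $\beta_{n,T}$ is the constant $\widetilde b_T(P)$. If all $p_{[k]}\neq0$, we also define, for $k\in[n]$,
\begin{equation}\label{w}
s_k=\frac{p_{[k]}}{p_{[k-1]}},\qquad w_k=\frac{D_k}{s_kD_{k-1}} .
\end{equation}
Then $w_k(0)=1$ and $w_{k+1}\cdots w_n=p_{[k]}/D_k$. In particular $w_1\cdots w_n=1/P$.

For non-empty $T$, let $\C(T)$ consist of $T$ and of the non-empty subsets of $T\smallsetminus\{\min T\}$. This family has $2^{|T|-1}$ members.

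\begin{proposition}\label{rec}
Suppose that all $p_{[k]}\neq0$. For $k\in[n]$ and non-empty $T\subset[k-1]$, put $\delta_{k,T}=\beta_{k-1,T}-\beta_{k,T}$, and put $\delta_{k,\varnothing}=1$. Then
\begin{align}
w_k&=(1+s_k\psi_k)^{-1},\qquad\text{where }\psi_k=\theta_k+b_{k,k}-\beta_{k,k},\label{rec1}\\
\delta_{k,T}&=\sum_{\pi\in\Pi_T}(|\pi|-1)!\,(s_kw_k)^{|\pi|}\prod_{A\in\pi}\beta_{k,A\cup k}\label{rec2}\\
&=s_kw_k\sum_{A\in\C(T)}\beta_{k,A\cup k}\,\delta_{k,T\smallsetminus A}.\label{rec3}
\end{align}
\end{proposition}

We need one special function. Let $\Sk_k$ be the family of subsets of $[k]$ with at least two elements. For $y=(y_T)_{T\in\Sk_k}$, put
\[
I_k(y)=\sum_{\mathcal D}\prod_{T\in\mathcal D}(-y_T),
\]
where $\mathcal D$ runs over the families of pairwise disjoint members of $\Sk_k$, the empty family included. Write $I_k(y)^{-\lambda}=\sum_\nu h_\nu y^\nu$ near $0$, with $\nu\in\N^{\Sk_k}$, and define
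\begin{equation}\label{H}
H_k(y)=\sum_\nu\frac{h_\nu\,y^\nu}{\prod_{i=1}^k(\lambda)_{\nu(i)}},\qquad \nu(i)=\sum_{T\ni i}\nu_T .
\end{equation}
This entire function depends on $k$ and $\lambda$, but not on $n$ or $P$. We have $H_1=1$ and $H_2(y)={}_0F_1(;\lambda;y)$, and $H_3$ is the Lauricella function of \cite[Corollary 19]{BP}.

Finally, for $m=(m_{k+1},\ldots,m_n)\in\N^{n-k}$ write $w^m=\prod_{j>k}w_j^{m_j}$, and introduce the finite sets
\[
\M_k(r)=\Big\{m\in\N^{n-k}:\ m_j\leqslant r+\sum_{k<i<j}m_i\ \text{ for }k<j\leqslant n\Big\}.
\]

\begin{theorem}[Main theorem]\label{main}
\emph{(i)} Let $\X\sim\bg_{(P,\lambda)}$, not necessarily infinitely divisible, with all $p_i>0$. Let $1\leqslant k<n$ and $p_{[k]}>0$. For almost every value $x$ of $\X_{[k]}$, the Lt of $(X_{k+1},\ldots,X_n)$ given $\X_{[k]}=x$ is, on $[0,\infty)^{n-k}$,
\begin{equation}\label{cond}
\Big(\frac{D_k}{p_{[k]}}\Big)^{-\lambda}\exp\Big\{\sum_{i=1}^k(\beta_{k,i}-b_{k,i})x_i\Big\}\,
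\frac{H_k\big((\beta_{k,T}\,x^T)_{T\in\Sk_k}\big)}{H_k\big((b_{k,T}\,x^T)_{T\in\Sk_k}\big)} .
\end{equation}

\emph{(ii)} Let $P$ be admissible. For $k\in[n]$ and non-empty $T\subset[k]$ there is a unique expansion
\begin{equation}\label{pos}
\beta_{k,T}=\widetilde b_T(P)+\sum_{m\in\M_k(|T|)\smallsetminus\{0\}}\alpha_{k,T}(m)\,w^m,
\qquad\text{and}\qquad\alpha_{k,T}(m)\geqslant0 .
\end{equation}
The coefficients are obtained from \eqref{rec2} by descending induction on $k$. They are all positive if $\widetilde b_U(P)>0$ for all $U\in\Sk_n$.

\emph{(iii)} Let $P$ be admissible. For all $j\in[n]$ and $t>0$, $w_j^t$ is the Lt of a probability distribution on $[0,\infty)^n$. In particular $\bg_{(P,\lambda)}$ exists for every $\lambda>0$ and is infinitely divisible.
\end{theorem}

For $k=1$ we have $\beta_{1,1}=-P(0,\theta_2,\ldots,\theta_n)/D_1$, so \eqref{cond} is \eqref{BPformula}. Write $\alpha_k=\alpha_{k,\{k\}}$ and $\M_k^*=\M_k(1)\smallsetminus\{0\}$. For admissible $P$, part (ii) turns \eqref{BPformula} into
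\begin{equation}\label{k1}
(w_2\cdots w_n)^\lambda\exp\Big\{x_1\sum_{m\in\M_1^*}\alpha_1(m)(w^m-1)\Big\}.
\end{equation}
This is a decomposition of the required kind in every dimension. It has $1,4,16,85$ terms for $n=2,3,4,5$.

\begin{remark}
The polynomial $I_k(y)$ is the independence polynomial of the intersection graph of $\Sk_k$, evaluated at $-y$. For such a polynomial the Taylor coefficients of $-\log I_k$ are non-negative \cite{SS,V}, so $h_\nu\geqslant0$. For admissible $P$, the last factor of \eqref{cond} is therefore a mixture of monomials $w^m$, and each of the three factors is the Lt of a probability distribution.
\end{remark}

\section{Applications to simulation}\label{sappl}

In this section $P$ is admissible. Each draw uses fresh randomness, and its stated distribution is conditional on all earlier draws.

\subsection{Simulation with Poisson and gamma variables}

The first method uses the same two kinds of variables as \cite{BP}, with a single gamma variable for each coordinate.

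\begin{theorem}\label{thPG}
For $k=1,\ldots,n$ in turn, draw
\[
X_k\sim\gamma_{(s_k,\ \lambda+\sum_{i<k}\sum_{m\in\M_i^*}m_kV_{i,m})},
\qquad\text{then}\qquad V_{k,m}\sim\mathcal P(\alpha_k(m)X_k),\quad m\in\M_k^* .
\]
Then $\X\sim\bg_{(P,\lambda)}$.
\end{theorem}

For $n=4$ this takes $4$ gamma and $21$ Poisson variables, against $15$ and $49$ in \cite{BP}. For $n=5$ it takes $5$ and $106$.

\subsection{A faster algorithm}

The sets $\M_k^*$ grow quickly, so it is better not to expand the recurrence. Put $d_{k,T}=\delta_{k,T}(0)$, so that $d_{k,\varnothing}=1$. At $\theta=0$, Proposition \ref{rec} gives, for non-empty $T\subset[k-1]$,
\begin{equation}\label{num}
d_{k,T}=s_k\sum_{A\in\C(T)}b_{k,A\cup k}\,d_{k,T\smallsetminus A},\qquad b_{k-1,T}=b_{k,T}+d_{k,T}.
\end{equation}
Starting from $b_{n,T}=\widetilde b_T(P)$, these relations give all the constants used below. They also show that $d_{k,T}\geqslant0$, and that $b_{k,T}\geqslant0$ for $|T|\geqslant2$.

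\begin{algorithm}\label{algo}
Simulation of $\bg_{(P,\lambda)}$ in dimension $n$. The integer counters $N_T$, $T\in\Sk_n$, start at $0$. A binomial or multinomial draw with no trials returns $0$. For $k=1,\ldots,n$, step $k$ has three stages.
\begin{enumerate}
\item[(a)] For $i<k$, draw $C_{\{i\}}\sim\mathcal P(d_{k,i}X_i)$. For $T\in\Sk_{k-1}$, draw $C_T\sim\mathcal B(N_T,\,d_{k,T}/b_{k-1,T})$ and subtract $C_T$ from $N_T$.
\item[(b)] Visit the non-empty sets $T\subset[k-1]$ by decreasing cardinality. At $T$, draw a multinomial vector $(J_A)_{A\in\C(T)}$ with $C_T$ trials and probabilities
\[
s_k\,b_{k,A\cup k}\,d_{k,T\smallsetminus A}\,/\,d_{k,T}.
\]
For each $A$, add $J_A$ to $N_{A\cup k}$ and, if $A\neq T$, also to $C_{T\smallsetminus A}$. Then set $C_T=0$.
\item[(c)] Put $M_k=\sum_{\varnothing\neq A\subset[k-1]}N_{A\cup k}$ and draw $X_k\sim\gamma_{(s_k,\lambda+M_k)}$.
\end{enumerate}
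\end{algorithm}

As usual, a multinomial vector with $c$ cells is produced by $c-1$ successive binomial draws.

\begin{theorem}\label{thalgo}
The output of Algorithm \ref{algo} has distribution $\bg_{(P,\lambda)}$. The algorithm makes $(3^n+2n-1)/4$ draws, of which $n$ are gamma, $n(n-1)/2$ are Poisson and the others are binomial. It needs $O(3^n)$ further arithmetic operations, including the computation of its constants from the $p_T$.
\end{theorem}

By Theorem \ref{thdeg}, the same bounds hold for every infinitely divisible mgd on $\R^n$. The associated mfgds need at most $n$ more gamma variables. In exact real arithmetic, the three univariate families have generators whose expected time is bounded uniformly in their parameters \cite[Chapters IX and X]{D}. The expected running time is then $O(3^n)$ uniformly in $P$ and $\lambda$, even when correlations approach $1$.

\subsection{Conditional simulation}

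The same algorithm simulates the distribution with Lt \eqref{cond}. Fix $1\leqslant k<n$ and $x\in(0,\infty)^k$. For $j\leqslant k$ and $l\in\N$, put $g_j(l)=(x_j/s_j)^l/(\lambda)_l$. This sequence attains its maximum $g_j^*$ at $l=\max(0,\lceil x_j/s_j-\lambda\rceil)$.

\begin{corollary}\label{corcond}
Run steps $1,\ldots,k$ of Algorithm \ref{algo}, setting $X_j=x_j$ instead of drawing $X_j$. Accept the run with probability $\prod_{j=2}^kg_j(M_j)/g_j^*$, and otherwise start again. After acceptance, run steps $k+1,\ldots,n$. The expected number of runs is finite, and $(X_{k+1},\ldots,X_n)$ has the conditional distribution given $\X_{[k]}=x$.
\end{corollary}

For $k=1$ there is no rejection. For $k\geqslant2$ the expected number of runs depends on $x$, $P$ and $\lambda$.

\subsection{A lower bound}

Call a \emph{scheme of length $r$} a sequence of draws $Y_1,\ldots,Y_r$ in which $Y_j$ has distribution $\gamma_{(c_j,L_j)}$, $\mathcal P(c_jL_j)$ or $\mathcal B(L_j,c_j)$. Here $c_j$ is a real constant and $L_j$ is a linear combination of $\lambda,Y_1,\ldots,Y_{j-1}$ with integer coefficients. The coordinates of the output are integer linear combinations of the $Y_j$. The algorithms of \cite{BP}, Theorem \ref{thPG} and Algorithm \ref{algo} all have this form.

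\begin{proposition}\label{lower}
Fix $n$ and $\lambda$. The admissible polynomials form a subset of $\R^{2^n-1}$ with non-empty interior. For Lebesgue almost every admissible $P$, every scheme with output $\bg_{(P,\lambda)}$ has length at least $2^n-1$.
\end{proposition}

Exponential growth is thus unavoidable for such schemes. We do not know the optimal base, which lies between $2$ and $3$.

\section{Extensions of the Markovian case}\label{smarkov}

The Markovian mgds of \cite[Section 6]{BP} are simulated with $2n-1$ draws. Their polynomials are determinants, and their interactions lie along a path. Either feature alone keeps the cost polynomial in $n$. We first replace the path by a graph of bounded treewidth.

\begin{corollary}\label{corsparse}
Let $P$ be admissible, and let $G$ be a graph on $[n]$ in which every $T\in\Sk_n$ with $\widetilde b_T>0$ is a clique. Suppose that, for each $k$, the neighbours of $k$ in $[k-1]$ form a clique with at most $r$ elements. Then all but at most $n(3^r+1)/2$ draws of Algorithm \ref{algo} are identically zero and can be omitted.
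\end{corollary}

Next let $P(\theta)=\det(I+\operatorname{diag}(\theta)K)$, where $K^{-1}$ is a non-singular $M$-matrix. This means that $K^{-1}$ has non-positive off-diagonal entries and positive principal minors. It need not be symmetric. The corresponding $\X$ are the infinitely divisible permanental vectors of \cite{EK,MR}. Put $B^{(n)}=-K^{-1}$ and, for $k=n,\ldots,1$ and $i,j<k$,
\[
s_k=-1/B^{(k)}_{kk},\qquad F^{(k)}_{ij}=s_kB^{(k)}_{ik}B^{(k)}_{kj},\qquad B^{(k-1)}_{ij}=B^{(k)}_{ij}+F^{(k)}_{ij}.
\]

\begin{theorem}\label{thdet}
For $k=1,\ldots,n$ in turn, do the following, with $i$ and $j$ ranging over $[k-1]$.
\begin{enumerate}
\item[\emph{(a)}] Draw $C_{ii}\sim\mathcal P(F^{(k)}_{ii}X_i)$. For $i\neq j$, draw $C_{ij}\sim\mathcal B(N_{ij},F^{(k)}_{ij}/B^{(k-1)}_{ij})$ and subtract $C_{ij}$ from $N_{ij}$.
\item[\emph{(b)}] Put $N_{ik}=\sum_jC_{ij}$, $N_{kj}=\sum_iC_{ij}$ and $M_k=\sum_{i,j}C_{ij}$. Draw $X_k\sim\gamma_{(s_k,\lambda+M_k)}$.
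\end{enumerate}
Then $\X\sim\bg_{(P,\lambda)}$. The number of draws is $n+n(n-1)(2n-1)/6$.
\end{theorem}

If $K^{-1}$ is tridiagonal, only $C_{k-1,k-1}$ can be non-zero at step $k$, and we recover the Markovian algorithm of \cite{BP}.

\section{An example}\label{sex}

For $n=3$, two applications of \eqref{rec2} give $\beta_{2,2}=\widetilde b_2+s_3\widetilde b_{\{2,3\}}w_3$ and
\[
\beta_{1,1}=\widetilde b_1+s_3\widetilde b_{\{1,3\}}w_3+s_2w_2\big(\widetilde b_{\{1,2\}}+s_3\widetilde b_{\{1,2,3\}}w_3+s_3^2\,\widetilde b_{\{1,3\}}\widetilde b_{\{2,3\}}w_3^2\big).
\]
Consider the polynomial
\[
P=1+\theta_1+\theta_2+\theta_3+0.55\,\theta_1\theta_2+0.45\,\theta_1\theta_3+0.5\,\theta_2\theta_3+0.2\,\theta_1\theta_2\theta_3
\]
of \cite[Section 7.2]{BP}. Here $(s_1,s_2,s_3)=(1,\frac{11}{20},\frac4{11})$, and $\widetilde b_T=\frac58,\frac{15}8,\frac{19}{16},\frac{25}{16}$ for $T=\{1,2\}$, $\{1,3\}$, $\{2,3\}$, $\{1,2,3\}$. Theorem \ref{thPG} reads
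\begin{align*}
&X_1\sim\gamma_{(1,\lambda)},\qquad V_l\sim\mathcal P(a_lX_1)\ \text{ with }\ (a_1,a_2,a_3,a_4)=\big(\tfrac{15}{22},\tfrac{11}{32},\tfrac5{16},\tfrac{57}{352}\big),\\
&X_2\sim\gamma_{(11/20,\ \lambda+V_2+V_3+V_4)},\qquad V_5\sim\mathcal P\big(\tfrac{19}{44}X_2\big),\qquad
X_3\sim\gamma_{(4/11,\ \lambda+V_1+V_3+2V_4+V_5)}.
\end{align*}
As a check, $\E X_2=\frac{11}{20}\cdot\frac{640}{352}\lambda=\lambda$ and $\E X_3=\frac4{11}\cdot\frac{968}{352}\lambda=\lambda$, in agreement with $p_2=p_3=1$.

\appendix
\section{Proofs}\label{proofs}

\begin{proof}[Proof of Theorem \ref{thdeg}]
Differentiating the logarithm of \eqref{Lt} gives $\E X_i=\lambda p_i$, $\operatorname{Var}X_i=\lambda p_i^2$ and $\operatorname{Cov}(X_i,X_j)=\lambda(p_ip_j-p_{\{i,j\}})$ for $i\neq j$. Hence, if $p_ip_j\neq0$,
\begin{equation}\label{var}
\E\Big(\frac{X_i}{p_i}-\frac{X_j}{p_j}\Big)^2=\frac{2\lambda\,p_{\{i,j\}}}{p_ip_j}.
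\end{equation}

(i) By \eqref{var}, all $p_{\{i,j\}}>0$. Suppose that $p_T\leqslant0$ for some $T$, and take $T$ minimal for inclusion. Then $|T|\geqslant3$. Since $P(t\mathbf 1_T)\geqslant1$ for $t\geqslant0$, we must have $p_T=0$. So the polynomial $t\mapsto P(t\mathbf 1_U)$ has degree $|U|$ for $U\subsetneq T$ and degree $|T|-1$ for $U=T$, with a positive leading coefficient in each case.

Write $T$ as a disjoint union $A\cup C$ with $|A|=3$. For a function $f$ on $[0,\infty)^n$ and $t>0$, put
\[
\Delta_tf=\sum_{U\subset A}(-1)^{3-|U|}f(t\mathbf 1_{U\cup C}).
\]
Let $\varepsilon=\lambda/l$, with $l$ a positive integer. By infinite divisibility, $P^{-\varepsilon}$ is the Lt of a random vector $\mathbf Z$ in $[0,\infty)^n$. Therefore
\[
\Delta_t(1-P^{-\varepsilon})=\E\Big[\prod_{i\in C}e^{-tZ_i}\prod_{i\in A}(1-e^{-tZ_i})\Big]\geqslant0 .
\]
Dividing by $\varepsilon$ and letting $l\to\infty$ gives $\Delta_t\log P\geqslant0$. But the degrees found above give
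\[
\lim_{t\to\infty}\frac{\Delta_t\log P}{\log t}=\sum_{U\subset A}(-1)^{3-|U|}(|U|+|C|)-1=-1,
\]
a contradiction. So all $p_T>0$, and $P$ is admissible by Theorem \ref{thB}.

(ii) Let $\X$ have an infinitely divisible mgd. The case $\X=0$ is trivial. By \eqref{var}, two distinct indices with $p_ip_j\neq0$ satisfy $p_{\{i,j\}}=0$ exactly when $X_i/p_i=X_j/p_j$ almost surely. This justifies the reduction described after the theorem, and the resulting vector $\mathbf Y$ satisfies the hypotheses of (i).

Conversely, for admissible $Q$, the distribution $\bg_{(Q,\lambda)}$ exists and is infinitely divisible by Theorem \ref{main}(iii), whose proof does not use the present theorem. The vector $(c_iY_{\sigma(i)})_i$ is then infinitely divisible. Its Lt is the power $-\lambda$ of $Q\big((\sum_{i:\sigma(i)=j}c_i\theta_i)_j\big)$. This polynomial is affine, because each $\theta_i$ occurs in only one argument of $Q$.
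\end{proof}

\begin{proof}[Proof of Proposition \ref{rec}]
We work in the commutative algebra generated over $\R(\theta)$ by $z_1,\ldots,z_n$, with the relations $z_i^2=0$. An element $u=\sum_{A\neq\varnothing}u_Az^A$ is nilpotent, so $\ell=-\log(1-u)=\sum_{j\geqslant1}u^j/j$ is well defined. For $T\neq\varnothing$, its coefficient of $z^T$ is
\begin{equation}\label{log}
\ell_T=\sum_{\pi\in\Pi_T}(|\pi|-1)!\prod_{A\in\pi}u_A
=u_T+\sum_{\varnothing\neq A\subset T\smallsetminus\{\min T\}}u_A\,\ell_{T\smallsetminus A}.
\end{equation}
The first equality holds because a partition with $j$ blocks occurs $j!$ times in $u^j$. For the second, let $i=\min T$. The operator $\partial=z_i\,\partial/\partial z_i$ is a derivation of the algebra, and it keeps exactly the monomials containing $z_i$. Now compare the coefficients of $z^T$ in $\partial\ell=\partial u+u\,\partial\ell$.

Put $E_k=\sum_{A\subset[k]}(D_{k,A}/D_k)z^A$. By \eqref{beta} and \eqref{log},
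\begin{equation}\label{Ek}
-\log E_k=\sum_{\varnothing\neq T\subset[k]}\beta_{k,T}z^T .
\end{equation}
Write $E_k=E'+z_kE''$, where $E'$ and $E''$ do not contain $z_k$. Then $\log E_k=\log E'+z_kE''/E'$. With sums over non-empty subsets of $[k-1]$, it follows that
\[
-\log E'=\sum_T\beta_{k,T}z^T,\qquad -E''/E'=\beta_{k,k}+\sum_A\beta_{k,A\cup k}z^A .
\]
For $A\subset[k-1]$ we have $D_{k-1,A}=\theta_kD_{k,A}+D_{k,A\cup k}$. Hence
\[
E_{k-1}=\frac{D_k}{D_{k-1}}(\theta_kE'+E'')=E'\cdot s_kw_k\Big(\theta_k-\beta_{k,k}-\sum_A\beta_{k,A\cup k}z^A\Big).
\]
The terms free of $z$ give $s_kw_k(\theta_k-\beta_{k,k})=1$. At $\theta=0$ this says that $s_kb_{k,k}=-1$, and \eqref{rec1} follows. We are left with $E_{k-1}=E'(1-u)$, where $u_A=s_kw_k\beta_{k,A\cup k}$. Taking logarithms shows that $\delta_{k,T}$ is the coefficient of $z^T$ in $-\log(1-u)$. So \eqref{log} gives \eqref{rec2} and \eqref{rec3}.
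\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) By Cauchy's estimates, $|h_\nu|$ grows at most exponentially in $|\nu|=\sum_T\nu_T$. The denominator in \eqref{H} grows faster than any exponential, because $\max_i\nu(i)\geqslant2|\nu|/k$. So $H_k$ is entire.

Fix $\theta'=(\theta_{k+1},\ldots,\theta_n)\in[0,\infty)^{n-k}$. By \eqref{Lt}, $P$ is non-decreasing in each variable on $[0,\infty)^n$. Hence
\[
D_k(\theta')=\lim_{t\to\infty}t^{-k}P(t,\ldots,t,\theta')\geqslant p_{[k]}>0 .
\]
The quotient $P/D_k$ is the coefficient of $z^{[k]}$ in $\exp(\sum_{i\leqslant k}\theta_iz_i)E_k$. By \eqref{Ek}, which requires only $D_k\neq0$, this element equals
\begin{equation}\label{product}
\prod_{i=1}^k\big(1+(\theta_i-\beta_{k,i})z_i\big)\prod_{T\in\Sk_k}\big(1-\beta_{k,T}z^T\big).
\end{equation}
Extracting the coefficient, we get
\[
P=D_k\,I_k(y)\prod_{i=1}^k(\theta_i-\beta_{k,i}),\qquad y_T=\beta_{k,T}\prod_{i\in T}(\theta_i-\beta_{k,i})^{-1}.
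\]
For all sufficiently large $\theta_1,\ldots,\theta_k$ we thus have the absolutely convergent expansion
\[
P^{-\lambda}=D_k^{-\lambda}\sum_\nu h_\nu\prod_{T\in\Sk_k}\beta_{k,T}^{\nu_T}\prod_{i=1}^k(\theta_i-\beta_{k,i})^{-\lambda-\nu(i)} .
\]
By Fubini's theorem, this is the Lt in $(\theta_1,\ldots,\theta_k)$ of the function
\[
f_{\theta'}(x)=D_k^{-\lambda}\,H_k\big((\beta_{k,T}x^T)_T\big)\prod_{i=1}^k\frac{x_i^{\lambda-1}e^{\beta_{k,i}x_i}}{\Gamma(\lambda)},\qquad x\in(0,\infty)^k .
\]
It is also the Lt of the measure $\E[\exp(-\sum_{j>k}\theta_jX_j);\,\X_{[k]}\in\mathrm dx]$. By uniqueness of Lts of signed measures, this measure has density $f_{\theta'}$. In particular $f_0$ is the density of $\X_{[k]}$, and the conditional Lt is $f_{\theta'}/f_0$, which is \eqref{cond}. By continuity in $\theta'$, the exceptional set of $x$ can be chosen independently of $\theta'$.

(ii) We use two properties of the index sets:
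\begin{equation}\label{Mprop}
\M_{k-1}(r)=\bigcup_{l=0}^r\{l\}\times\M_k(r+l),\qquad \M_k(r)+\M_k(r')=\M_k(r+r').
\end{equation}
The first is immediate from the definition, and so is the inclusion $\subset$ in the second. For the other inclusion, split the coordinates of $m\in\M_k(r+r')$ one after another. If $m_i=m_i'+m_i''$ for $k<i<j$, then $m_j\leqslant(r+\sum m_i')+(r'+\sum m_i'')$. So $m_j$ can be split into two non-negative integers obeying the two bounds.

For $k=n$, \eqref{pos} says that $\beta_{n,T}=\widetilde b_T$. Assume \eqref{pos} at level $k$, and write $\beta_{k-1,T}=\beta_{k,T}+\delta_{k,T}$. The term $\beta_{k,T}$ supplies the monomials with $m_k=0$. In \eqref{rec2}, each set $A\cup\{k\}$ has at least two elements. By admissibility, all coefficients of $\beta_{k,A\cup k}$ are therefore non-negative, the constant one included. A partition $\pi$ with $l$ blocks satisfies $\sum_{A\in\pi}|A\cup\{k\}|=|T|+l$. By the second identity in \eqref{Mprop}, it contributes non-negative coefficients to the exponents in $\{l\}\times\M_k(|T|+l)$ and to no others. Since $l$ takes the values $1,\ldots,|T|$, the first identity gives \eqref{pos} at level $k-1$. If all $\widetilde b_U>0$ for $U\in\Sk_n$, the same induction shows that all these contributions are positive.

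For uniqueness, note that $w_j$ depends only on $\theta_j,\ldots,\theta_n$, and that $\partial w_j/\partial\theta_j=-s_j\neq0$ at the origin. The map $(\theta_j)_{j>k}\mapsto(w_j)_{j>k}$ is thus a local diffeomorphism there, and the monomials $w^m$ are linearly independent.

(iii) By \eqref{pos} and $w_i(0)=1$,
\begin{equation}\label{psi}
\psi_j=\theta_j+\sum_{m\in\M_j^*}\alpha_j(m)(1-w^m).
\end{equation}
We argue by descending induction on $j$, starting from $D_n>0$. Suppose that $D_j>0$ on $[0,\infty)^n$ and that $w_{j+1},\ldots,w_n$ are Lts of probability distributions on $[0,\infty)^n$. Then $\psi_j\geqslant0$ there, and $D_{j-1}=D_j(1+s_j\psi_j)/s_j>0$. For $x\geqslant0$, \eqref{psi} shows that $e^{-x\psi_j}$ is the Lt of a translated compound Poisson distribution on $[0,\infty)^n$. By \eqref{rec1},
\begin{equation}\label{mix}
w_j^t=\int_0^\infty e^{-x\psi_j}\,\gamma_{(s_j,t)}(\mathrm dx),
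\end{equation}
so $w_j^t$ is the Lt of a mixture of these distributions. This completes the induction. Finally, $P^{-\lambda}=\prod_jw_j^\lambda$ for every $\lambda>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thPG}]
Fix $\theta\in[0,\infty)^n$. For $j>k$ put $\Lambda_{k,j}=\lambda+\sum_{i\leqslant k}\sum_{m\in\M_i^*}m_jV_{i,m}$, and let
\[
\Psi_k=\exp\Big(-\sum_{i\leqslant k}\theta_iX_i\Big)\prod_{j>k}w_j^{\Lambda_{k,j}} .
\]
The draws of step $k$ enter $\Psi_k$ through the factor $e^{-\theta_kX_k}\prod_m(w^m)^{V_{k,m}}$. Averaging over the $V_{k,m}$ turns it into $e^{-X_k\psi_k}$, by \eqref{psi}. Averaging over $X_k$ then gives $w_k^{\Lambda_{k-1,k}}$, by \eqref{mix}. So $\E\Psi_k=\E\Psi_{k-1}$. Since $\Psi_0=P^{-\lambda}$ and $\Psi_n=\exp(-\sum_i\theta_iX_i)$, we obtain \eqref{Lt}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thalgo}]
\textbf{First step: the draws are well defined.} By \eqref{num}, the probabilities in (a) lie in $[0,1]$ and those in (b) sum to $1$, provided that their denominators are not zero. We claim that $b_{k,T}=0$ forces $N_T=0$ after step $k$, for $T\in\Sk_k$, and that $d_{k,T}=0$ forces $C_T=0$ throughout step $k$. It follows that a draw with a zero denominator has no trials.

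We use induction on $k$. If $d_{k,T}=0$, stage (a) returns $C_T=0$, and each cell of (b) that feeds $C_T$ has probability $0$. If $b_{k,T}=0$ and $k\in T$, each cell that feeds $N_T$ has probability $0$. If $b_{k,T}=0$ and $k\notin T$, then either $b_{k-1,T}=0$ and $N_T$ was already $0$, or $d_{k,T}/b_{k-1,T}=1$ and stage (a) empties $N_T$. This proves the claim.

\textbf{Second step: the distribution.} Fix $\theta\in[0,\infty)^n$, so that $0<w_j\leqslant1$. By \eqref{pos} and \eqref{rec2}, the functions $\beta_{k,T}$ with $|T|\geqslant2$, and all the $\delta_{k,T}$, are polynomials in the $w_j$ with non-negative coefficients. We can therefore write
\[
\beta_{k,T}=b_{k,T}\,\rho_{k,T}\quad(|T|\geqslant2),\qquad\delta_{k,T}=d_{k,T}\,\eta_{k,T},
\]
with $\rho_{k,T},\eta_{k,T}\in[0,1]$ and $\eta_{k,\varnothing}=1$. Using the values of the counters after step $k$, put
\[
\Phi_k=\prod_{j>k}w_j^\lambda\ \prod_{i\leqslant k}e^{(\beta_{k,i}-b_{k,i}-\theta_i)X_i}\prod_{T\in\Sk_k}\rho_{k,T}^{N_T}.
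\]
Then $\Phi_0=P^{-\lambda}$. Since the $\beta_{n,T}$ are constants, $\Phi_n=\exp(-\sum_i\theta_iX_i)$. It suffices to prove that $\E\Phi_k=\E\Phi_{k-1}$. We average over the draws of step $k$ in reverse order.

The variable $X_k$ enters $\Phi_k$ through $e^{-X_k\psi_k}$, whose average is $w_k^{\lambda+M_k}$ by \eqref{mix}. This replaces $\Phi_k$ by
\begin{equation}\label{mid}
W\,\prod_{j\geqslant k}w_j^\lambda\ \prod_{i<k}e^{(\beta_{k,i}-b_{k,i}-\theta_i)X_i}\prod_{T\in\Sk_{k-1}}\rho_{k,T}^{N_T},
\end{equation}
where
\[
W=\prod_{\varnothing\neq A\subset[k-1]}(w_k\rho_{k,A\cup k})^{N_{A\cup k}}\prod_{\varnothing\neq T\subset[k-1]}\eta_{k,T}^{C_T}
\]
is evaluated at the end of stage (b). At that time all $C_T$ are $0$, because a visit to $T$ only feeds counters $C_U$ with $|U|<|T|$.

Stage (b) changes no factor of \eqref{mid} other than $W$. The visit to $T$ replaces the factor $\eta_{k,T}^{C_T}$ of $W$ by $\prod_{A\in\C(T)}(w_k\rho_{k,A\cup k}\,\eta_{k,T\smallsetminus A})^{J_A}$. If $C_T=0$, nothing changes. Otherwise, by the multinomial theorem and \eqref{rec3}, the new factor has average
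\[
\Big(\frac{s_kw_k}{d_{k,T}}\sum_{A\in\C(T)}\beta_{k,A\cup k}\,\delta_{k,T\smallsetminus A}\Big)^{C_T}=\eta_{k,T}^{C_T}.
\]
So we may replace $W$ by its value at the start of stage (b). This value is $\prod_T\eta_{k,T}^{C_T}$, with the $C_T$ drawn in stage (a).

These $C_T$ are conditionally independent. For $i<k$, the average of $\eta_{k,i}^{C_{\{i\}}}$ is $e^{(\delta_{k,i}-d_{k,i})X_i}$. It changes $\beta_{k,i}-b_{k,i}$ into $\beta_{k-1,i}-b_{k-1,i}$ in \eqref{mid}. For $T\in\Sk_{k-1}$, let $N$ be the value of $N_T$ before step $k$. If $N>0$, the average of $\rho_{k,T}^{N-C_T}\eta_{k,T}^{C_T}$ is
\[
\Big(\frac{\beta_{k,T}+\delta_{k,T}}{b_{k-1,T}}\Big)^N=\rho_{k-1,T}^N,
\]
and if $N=0$ it is $1$. The result is $\Phi_{k-1}$, as required.

\textbf{Third step: the cost.} At step $k$, each non-empty $T\subset[k-1]$ takes one draw in (a) and $2^{|T|-1}-1$ draws in (b). The total is
\[
n+\sum_{k=1}^n\ \sum_{\varnothing\neq T\subset[k-1]}2^{|T|-1}=n+\sum_{k=1}^n\frac{3^{k-1}-1}2=\frac{3^n+2n-1}4 .
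\]
The $\widetilde b_T$ are computed from the second equality in \eqref{log} with $u_A=\widetilde p_A$, and the other constants from \eqref{num}. At a given level, the constants and counter updates attached to $T$ cost $O(2^{|T|})$ operations. The sum over sets and levels is $O(3^n)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corcond}]
Let $\omega$ be the list of the discrete draws in steps $1,\ldots,k$. Let $q_x(\omega)$ be its probability in a run where $X_j$ is set to $x_j$. By the chain rule, in the unmodified algorithm the pair $(\X_{[k]},\omega)$ has density
\[
q_x(\omega)\prod_{j=1}^k\frac{x_j^{\lambda-1}e^{-x_j/s_j}}{s_j^\lambda\,\Gamma(\lambda)}\,g_j(M_j(\omega))
\]
with respect to the product of Lebesgue measure and counting measure. Since $M_1=0$, the conditional probability of $\omega$ given $\X_{[k]}=x$ is proportional to $q_x(\omega)\prod_{j=2}^kg_j(M_j(\omega))$. This is the distribution of the accepted run. The acceptance probability is positive, so the number of runs is geometric with finite mean. The later steps depend on the past only through $(x,\omega)$, and Theorem \ref{thalgo} concludes the proof.
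\end{proof}

\begin{proof}[Proof of Proposition \ref{lower}]
Let $Q(\theta)$ be the coefficient of $z^{[n]}$ in $\prod_i(1+(\theta_i+1)z_i)\prod_{T\in\Sk_n}(1-\varepsilon z^T)$. For small $\varepsilon>0$, all coefficients of $P=Q/Q(0)$ are positive. Comparison with \eqref{product} shows that $\widetilde b_T(P)=\varepsilon$ for $T\in\Sk_n$. By continuity, all affine polynomials near $P$ are admissible.

Fix the \emph{pattern} of a scheme, that is, its length $r$, the types of its draws and all its integer coefficients. The conditional moments of $Y_j$ are polynomials in $(c_j,L_j)$. By successive conditioning, each mixed moment of the output is a polynomial in $(c_1,\ldots,c_r)$. If the output has Lt $P^{-\lambda}$, then raising this Lt to the power $-1/\lambda$ expresses each $p_T$ as a polynomial in the mixed moments. The polynomials $P$ produced by the pattern therefore lie in the image of a polynomial map $\R^r\to\R^{2^n-1}$. This image is a null set when $r<2^n-1$, and there are only countably many patterns.
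\end{proof}

\begin{proof}[Proof of Corollary \ref{corsparse}]
Let $G_k$ be the set of neighbours of $k$ in $[k-1]$. Suppose that every $T$ with $b_{k,T}\neq0$ is a clique, which is true for $k=n$. By \eqref{rec2} at $\theta=0$, $d_{k,T}\neq0$ then implies $T\subset G_k$. Since $G_k$ is a clique, \eqref{num} gives the same property at level $k-1$. So at each step $k$ only subsets $T$ of $G_k$ can have $C_T\neq0$, and the step needs at most $1+(3^r-1)/2$ draws.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thdet}]
The matrix $-B^{(k)}$ is the Schur complement obtained from $K^{-1}$ by eliminating the indices $n,\ldots,k+1$. So $s_k$ is a quotient of principal minors of $K^{-1}$ and is positive. By induction, the off-diagonal entries of $B^{(k)}$ are non-negative.

Fix $\theta\in[0,\infty)^n$. Put $\widehat B^{(n)}=B^{(n)}$ and, for $k=n,\ldots,1$ and $i,j<k$,
\[
w_k=\frac1{s_k(\theta_k-\widehat B^{(k)}_{kk})},\qquad
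\widehat B^{(k-1)}_{ij}=\widehat B^{(k)}_{ij}+s_kw_k\widehat B^{(k)}_{ik}\widehat B^{(k)}_{kj}.
\]
By descending induction, $\widehat B^{(k)}\leqslant B^{(k)}$ entrywise, the off-diagonal entries of $\widehat B^{(k)}$ are non-negative, and $0<w_k\leqslant1$. The numbers $\theta_k-\widehat B^{(k)}_{kk}$ are the pivots in the Gaussian elimination of $\operatorname{diag}(\theta)+K^{-1}$. Hence $\prod_kw_k=1/P$.

For $i\neq j$ write $\widehat B^{(k)}_{ij}=B^{(k)}_{ij}\rho^{(k)}_{ij}$ with $\rho^{(k)}_{ij}\in[0,1]$. As in the first step of the proof of Theorem \ref{thalgo}, $B^{(k)}_{ij}=0$ forces $N_{ij}=0$ after step $k$, so the draws are well defined. Put
\[
\Phi_k=\prod_{j>k}w_j^\lambda\ \prod_{i\leqslant k}\exp\big\{(\widehat B^{(k)}_{ii}-B^{(k)}_{ii}-\theta_i)X_i\big\}\prod_{i,j\leqslant k,\ i\neq j}\big(\rho^{(k)}_{ij}\big)^{N_{ij}} .
\]
After averaging over $X_k$, the factors that involve $X_k$, $N_{ik}$ and $N_{kj}$ become $w_k^\lambda\prod_{i,j<k}\eta_{ij}^{C_{ij}}$, where $\eta_{ij}=w_k\rho^{(k)}_{ik}\rho^{(k)}_{kj}$. These numbers satisfy
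\[
F^{(k)}_{ij}\eta_{ij}=\widehat B^{(k-1)}_{ij}-\widehat B^{(k)}_{ij}.
\]
Averaging over the Poisson variable $C_{ii}$ therefore replaces $\widehat B^{(k)}_{ii}-B^{(k)}_{ii}$ by $\widehat B^{(k-1)}_{ii}-B^{(k-1)}_{ii}$. For $i\neq j$, let $N$ be the value of $N_{ij}$ before step $k$. The average of $(\rho^{(k)}_{ij})^{N-C_{ij}}\eta_{ij}^{C_{ij}}$ is $(\rho^{(k-1)}_{ij})^N$. So $\E\Phi_k=\E\Phi_{k-1}$, and
\[
\E\exp\Big(-\sum_i\theta_iX_i\Big)=\E\Phi_n=\Phi_0=P^{-\lambda}.
\]
Step $k$ makes $1+(k-1)^2$ draws, which gives the stated total.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AB} M. Ath\`enes and V. V. Bulatov, Path factorization approach to stochastic simulations, \emph{Phys. Rev. Lett.} 113 (2014), 230601; arXiv:1403.2282.
\bibitem{B03} P. Bernardoff, Which negative multinomial distributions are infinitely divisible?, \emph{Bernoulli} 9 (2003), 877--893.
\bibitem{B06} P. Bernardoff, Which multivariate gamma distributions are infinitely divisible?, \emph{Bernoulli} 12 (2006), 169--189.
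\bibitem{BP} P. Bernardoff and B. Puig, Simulations of multivariate gamma distributions and multifactor gamma distributions, arXiv:2501.05773 (2025).
\bibitem{D} L. Devroye, \emph{Non-Uniform Random Variate Generation}, Springer, New York, 1986.
\bibitem{EK} N. Eisenbaum and H. Kaspi, On permanental processes, \emph{Stochastic Process. Appl.} 119 (2009), 1401--1415.
\bibitem{LW} G. Letac and J. Weso\l owski, Laplace transforms which are negative powers of quadratic polynomials, \emph{Trans. Amer. Math. Soc.} 360 (2008), 6475--6496.
\bibitem{MR} M. B. Marcus and J. Rosen, Conditions for permanental processes to be unbounded, \emph{Ann. Probab.} 45 (2017); arXiv:1511.05172.
\bibitem{SS} A. D. Scott and A. D. Sokal, The repulsive lattice gas, the independent-set polynomial, and the Lov\'asz local lemma, \emph{J. Stat. Phys.} 118 (2005), 1151--1261.
\bibitem{V} G. X. Viennot, Heaps of pieces, I: basic definitions and combinatorial lemmas, in \emph{Combinatoire \'enum\'erative}, Lecture Notes in Math. 1234, Springer, 1986, 321--350.
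\end{thebibliography}

\end{document}
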